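\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Hnet}{H^{\mathrm{net}}}
\newcommand{\Hone}{H^{\mathrm{one}}}

\title{A conservation law for the pressure of dense Hebbian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanese, Alemanno, Alessandrelli and Barra computed the quenched pressure of
Hebbian networks with interactions of even order $P\ge4$ and
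$K\sim\gamma N^{P-1}$ patterns, assuming either replica symmetry or one step of
replica symmetry breaking. We give a short, self-contained proof of their theorem
under a weaker form of their hypothesis. One pattern barely changes the Gibbs
measure. As a consequence, the pressure minus an explicit expression in the mean
and covariance of the energy is conserved along every interpolation that obeys the
ansatz, and the formula is read off at the two endpoints. With no ansatz at all,
the same conservation law shows that the network has the pressure of the Ising
$P$-spin glass up to $O(N^{1-P/2})$, and that $N^{P-1}$ is the maximal scale of
the storage.
\end{abstract}

\section*{Introduction}

An associative memory that recalls one pattern feels all the others as a frozen
noise. This is why spin glass theory describes the Hopfield model, from the phase
diagram of Amit, Gutfreund and Sompolinsky \cite{AGS} to the recent rigorous
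formulas for its free energy \cite{Ali,CCM}. In dense networks \cite{KH} the
neurons interact in groups of $P$, and $N$ of them can store of the order of
$N^{P-1}$ patterns \cite{BV,Gardner}. For even $P\ge4$, Albanese, Alemanno,
Alessandrelli and Barra \cite{AAAB} obtained the following picture.
\begin{itemize}
\item Under the ansatz of one-step replica symmetry breaking (1-RSB), the largest
possible load is $K\propto N^{P-1}$, and at that load the pressure has an explicit
expression. This is their main result, \cite[Theorem 2]{AAAB}. Its replica
symmetric (RS) case is \cite[Theorem 1]{AAAB}.
\item Under either ansatz, the pressure equals that of an Ising $P$-spin glass
\cite[Section 5]{AAAB}.
\end{itemize}
Apart from the replica trick, we know of two routes to formulas of this kind.
\begin{itemize}
\item In \cite{AAAB} the energy is linearized by $K$ hidden Gaussian variables,
which bring their own overlaps. The overlaps are expanded around their limits, and
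six parameters are tuned so that the linear terms cancel, either in a transport
equation or in Guerra's scheme \cite{Guerra}. The nested Gaussian integrals over
the hidden layer are then computed. They diverge with $N$, and the answer is the
finite part of their expansion. The link with the $P$-spin glass takes a further
decomposition involving a Gaussian spin glass.
\item Later work on related dense networks \cite{AAnB,AAC} is quicker: it invokes
the central limit theorem to replace the Hebbian couplings by independent Gaussian
ones, and then interpolates. The couplings, however, are dependent and outnumber
the patterns, so that theorem does not by itself control the change in the
pressure.
\end{itemize}

Our proof has a single estimate: deleting one pattern changes Gibbs averages by
$O(N^{1-P/2})$. It follows that the derivative of the pressure along an
interpolation involves only the mean and covariance of the energy. Under the ansatz
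this derivative is a total derivative, so only the endpoints matter, and there the
mean and covariance are monomials. No hidden layer has to be solved, no
cancellation has to be arranged, and no divergent term appears. The RS formula, the
1-RSB formula and the comparison with the spin glass are three cases of one
proposition.

The tools have a history. The interpolation and its tilted averages are Guerra's
\cite{Guerra}, and deleting a pattern is a cavity argument \cite{MPV}.
Lemma~\ref{lem:stream} is an approximate integration by parts in the spirit of
Carmona and Hu \cite{CH} and of Lindeberg's method \cite{Chatterjee}, applied to a
whole pattern instead of a single coupling. For the $P$-spin Hopfield model with
vector patterns, Bovier and Niederhauser \cite{BN} noted that the covariance is
that of the $P$-spin glass, and proved an identity of the same type for the
derivative in $\beta$, in a range of temperatures. Zhao \cite{Zhao} compared the
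pairwise Hopfield model at $K/N\to\infty$ with the Sherrington--Kirkpatrick model.
That only two cumulants of the noise survive is also familiar from replica
computations \cite{Gardner,OT}. What we add is an elementary estimate valid at all
temperatures for the tilted averages, and its use as a conservation law.

Section~\ref{sec:gen} defines the model. Section~\ref{sec:main} proves the formulas
for the pressure, Section~\ref{sec:glass} the comparison with the spin glass, and
Section~\ref{sec:storage} the statement on the load. Appendix~\ref{app} checks that
the hypothesis of \cite{AAAB} implies ours.

\section{Generalities}\label{sec:gen}

Fix an even $P=2k\ge4$ and $\beta>0$, and put
\[
\beta'=\frac{2\beta}{P!},\qquad \eps=N^{1-k},\qquad
\gamma_N=\frac{K}{N^{P-1}}=\frac{K\eps^2}{N}.
\]
Until Section~\ref{sec:storage} we assume $\gamma_N\to\gamma\in(0,\infty)$. As in
\cite{AAAB}, the pattern to be retrieved is Boolean, and the other patterns are
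tensors $\xi^\mu_{i_1\dots i_k}$ with independent standard Gaussian entries. We let
$K$ count the latter. After a gauge transformation the Boolean pattern is
$(1,\dots,1)$. We work with \emph{exponents}, that is, energies multiplied by
$-\beta$.

\begin{definition}
For $\sigma,\sigma'\in\{-1,1\}^N$, the magnetization and the overlap are
$m=\frac1N\sum_i\sigma_i$ and $q=\frac1N\sum_i\sigma_i\sigma_i'$. The exponent of
the network is
\begin{equation}\label{eq:net}
\Hnet(\sigma)=\frac{\beta'N}{2}m^P+\frac{\beta'\eps}{2}\sum_{\mu=1}^K
\big(X_\mu(\sigma)^2-1\big),\qquad
X_\mu(\sigma)=N^{-k/2}\sum_{i_1,\dots,i_k}\xi^\mu_{i_1\dots i_k}
\sigma_{i_1}\cdots\sigma_{i_k},
\end{equation}
and its pressure is $\A_N=\frac1N\E\ln\sum_\sigma e^{\Hnet(\sigma)}$.
\end{definition}

The $-1$ is the subtraction of the diagonal made in \cite[Appendix A]{AAAB}. The
$X_\mu(\sigma)$ are standard Gaussians with $\E X_\mu(\sigma)X_\mu(\sigma')=q^k$,
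and a centered Gaussian pair satisfies $\mathrm{Cov}(X^2,X'^2)=2(\E XX')^2$. Hence
\begin{equation}\label{eq:moments}
\E\Hnet(\sigma)=N\,\frac{\beta'}{2}m^P,\qquad
\mathrm{Cov}\big(\Hnet(\sigma),\Hnet(\sigma')\big)=N\,\frac{\beta'^2\gamma_N}{2}q^P .
\end{equation}

The 1-RSB ansatz is a statement about Guerra's two-level averages, which we recall.

\begin{definition}
Fix $\theta\in[0,1]$. Let an exponent $H$ depend on two independent families of
random variables, the \emph{outer} ones $\eta$ and the \emph{inner} ones $J$, with
expectations $\E_1$ and $\E_2$. Set
\[
Z=\sum_\sigma e^{H(\sigma)},\qquad \omega(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad
W=\frac{Z^\theta}{\E_2Z^\theta},\qquad
\A(H)=\frac1{N\theta}\E_1\ln\E_2Z^\theta .
\]
At $\theta=0$, read $\theta^{-1}\ln\E_2Z^\theta$ as $\E_2\ln Z$. Given $\eta$, a
\emph{state} $x=(J,\sigma)$ is sampled by drawing $J$ from its law tilted by $W$,
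and then $\sigma$ from $\omega$. We write $\av{\cdot}$ for the average over $\eta$
and $x$. We write $\av{\cdot}_a$ for the average over $\eta$ and a pair of states
$x,x'$, coupled in one of three ways, each with a weight $w_a$:
\begin{center}
\begin{tabular}{lll}
$a=1$: & $x,x'$ are independent given $\eta$, & $w_1=-\theta$;\\
$a=2$: & $J'=J$, and $\sigma,\sigma'$ are independent given $(\eta,J)$, & $w_2=\theta-1$;\\
$a=3$: & $x'=x$, & $w_3=1$.
\end{tabular}
\end{center}
The \emph{a priori} law of type $a$ is the untilted law of $(\eta,J,J')$, where $J'$
is an independent copy of $J$ if $a=1$, and $J'=J$ if $a=2,3$.
\end{definition}

The patterns are always outer variables, so $\A(\Hnet)=\A_N$.

\section{The approach: a conservation law}\label{sec:main}

\subsection{Streaming of the pressure}

Call a random variable $R$ \emph{small} if $\E e^{c|R|/\eps}\le L$ for all large
$N$, with constants $c,L>0$. These constants, and those in $O(\cdot)$, do not depend
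on $N$, on the spins, or on the parameters $s,t$ below. We use three facts.
\begin{itemize}
\item[(S1)] A linear combination of a bounded number of small variables, with
bounded coefficients, is small. This is H\"older's inequality.
\item[(S2)] If $R$ is small, then $\|R\|_4=O(\eps)$ and $\|e^R-1\|_2=O(\eps)$. For
the second bound use $|e^R-1|\le|R|e^{|R|}$.
\item[(S3)] If $R$ is small, so is $\ln\E[e^R\,|\,\mathcal F]$ for any
$\sigma$-field $\mathcal F$. This is Jensen's inequality for
$y\mapsto\max(y^{c/\eps},y^{-c/\eps})$, which is convex once $\eps\le c$.
\end{itemize}

\begin{definition}\label{def:path}
A \emph{path} is a family of exponents, continuously differentiable in
$t\in[0,\pi/2]$,
\[
H_t(\sigma)=NM_t(m)+\sum_{\mu=1}^KV_{\mu,t}(\sigma),
\]
with $M_t$ deterministic and with the following properties (a dot denotes
$\partial_t$).
\begin{itemize}
\item[(i)] The $V_\mu$ are centered. Each is the same function of its own
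\emph{block} $(\eta_\mu,J_\mu)$ of variables, and the blocks are i.i.d. For each
$\sigma$, the variable $\sup_t(|V_{\mu,t}(\sigma)|+|\dot V_{\mu,t}(\sigma)|)$ is small.
\item[(ii)] For fixed spins, the a priori covariance of type $a$ of $H_t(x)$ and
$H_t(x')$ has the form $NC_{a,t}(q)$. The functions $\dot M_t$ and $\dot C_{a,t}$
are Lipschitz on $[-1,1]$, uniformly in $t$ and $N$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:split}
Each Hebbian term in \eqref{eq:net} is small. A centered Gaussian field of variance
$O(N)$ is also a sum of $K$ i.i.d.\ small terms. Indeed, write each of its couplings
as $K^{-1/2}$ times a sum of $K$ independent copies, inner or outer as the coupling
itself. Each share of the field then has variance $O(N/K)=O(\eps^2)$. Gaussian
fields will always be split in this way.
\end{remark}

Fix a path and a time $t$. Put $V=V_{1,t}$, and let a superscript $s\in[0,1]$ refer
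to the exponent $H_t-(1-s)V$. Thus the first block is absent at $s=0$, and $s=1$
gives back $H_t$.

\begin{lemma}\label{lem:cavity}
Let $F$ be a function of $\sigma,\sigma'$ and of the first block
$(\eta_1,J_1,J_1')$. For fixed spins, let $\bar F(\sigma,\sigma')$ be its a priori
mean of type $a$, and suppose that its second moment is $O(1)$. Then
\[
\av{F}_a^s=\av{\bar F}_a^1+O(\eps)\qquad\text{for all }s\in[0,1].
\]
\end{lemma}

\begin{proof}
We work under $\av{\cdot}_a^0$. The first block enters neither $W^0$ nor $\omega^0$,
so it has its a priori law and is independent of the spins. Therefore
$\av{F}_a^0=\av{\bar F}_a^0$, both $F$ and $\bar F$ have second moment $O(1)$, and
$V(x)$ is small. By (S3), used twice, so are
\[
R=\ln\omega^0(e^{sV})\qquad\text{and}\qquad R_*=\ln\E_2[W^0e^{\theta R}].
\]
The same holds for $x'$. Now
\[
\omega^s=e^{sV-R}\,\omega^0,\qquad W^s=e^{\theta R-R_*}\,W^0 .
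\]
The density of $\av{\cdot}_a^s$ with respect to $\av{\cdot}_a^0$ is a product of at
most four of these exponentials. By (S1) and (S2) it is $1+O(\eps)$ in $L^2$. The
Cauchy--Schwarz inequality gives $\av{F}_a^s=\av{F}_a^0+O(\eps)$ and
$\av{\bar F}_a^1=\av{\bar F}_a^0+O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:stream}
Along every path, with averages taken for $H_t$,
\begin{equation}\label{eq:stream}
\frac{d}{dt}\A(H_t)=\av{\dot M_t(m)}
+\frac12\sum_{a=1}^3w_a\av{\dot C_{a,t}(q)}_a+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
At fixed large $N$, the exponential moments in (i) allow us to differentiate under
the expectations. Since the blocks are exchangeable,
\[
\frac{d}{dt}\A(H_t)=\frac1N\av{\dot H_t}=\av{\dot M_t(m)}+\frac KN\av{\dot V}^1 .
\]
We have $\av{\dot V}^0=0$, because $\dot V$ is centered. Moreover
\[
\partial_s\ln(W^s\omega^s)=V+(\theta-1)\,\omega^s(V)-\theta\,\E_2[W^s\omega^s(V)].
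\]
These three terms produce the pairs of type $3$, $2$ and $1$. As each type is
symmetric in $x,x'$,
\[
\av{\dot V}^1=\int_0^1\sum_aw_a\av{\dot V(x)V(x')}_a^s\,ds
=\frac{\eps^2}{2}\int_0^1\sum_aw_a\av{F}_a^s\,ds,\qquad
F=\eps^{-2}\,\partial_t\big[V(x)V(x')\big].
\]
By (S2), Lemma~\ref{lem:cavity} applies to $F$, and by (ii),
$\bar F=\dot C_{a,t}(q)/\gamma_N$. Multiply by $K/N=\gamma_N/\eps^2$.
\end{proof}

\subsection{RS and 1-RSB approximations}

Fix $\bar m\in[-1,1]$ and $0\le\bar q_1\le\bar q_2\le\bar q_3=1$.

\begin{definition}\label{def:ansatz}
A path obeys the \emph{1-RSB ansatz} if, for almost every $t$, as $N\to\infty$,
\begin{equation}\label{eq:ansatz}
\av{(m-\bar m)^2}\to0,\qquad \av{(q-\bar q_1)^2}_1\to0,\qquad
\av{(q-\bar q_2)^2}_2\to0 .
\end{equation}
The \emph{RS ansatz} is the case $\bar q_1=\bar q_2$ with no inner variables.
\end{definition}

To an exponent $H$ with mean $NM(m)$ and covariances $NC_a(q)$ we attach the number
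\[
\D(H)=M(\bar m)+\frac12\sum_{a=1}^3w_a\,C_a(\bar q_a).
\]

\begin{proposition}[Conservation law]\label{prop:cons}
The values of $\A-\D$ at the two ends of a path differ by
\begin{itemize}
\item[(a)] $o(1)$, if the path obeys the ansatz;
\item[(b)] $O(\eps)$, with no ansatz, if $\dot M_t$ and the $\dot C_{a,t}$ do not
depend on $m$ and $q$.
\end{itemize}
\end{proposition}

\begin{proof}
If in \eqref{eq:stream} we replace $m$ by $\bar m$, and $q$ by $\bar q_a$ in the
$a$-th term, the right side becomes $\frac{d}{dt}\D(H_t)+O(\eps)$. In case (b) the
replacement costs nothing. In case (a), recall that $q=1$ when $a=3$. By the
Lipschitz condition and \eqref{eq:ansatz}, the cost is bounded and tends to zero for
almost every $t$. Integrate in $t$ and use dominated convergence.
\end{proof}

We now name the starting point. With $\bar p_a=\beta'\bar q_a^{\,k}$ for $a=1,2$, let
\begin{equation}\label{eq:g}
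g=\psi+\sqrt{b_1}\,z_1+\sqrt{b_2-b_1}\,z_2,\qquad
\psi=\frac{\beta'P}{2}\bar m^{P-1},\qquad
b_a=\frac{\beta'\gamma P}{2}\,\bar p_a\bar q_a^{\,k-1},
\end{equation}
where $z_1$ (outer) and $z_2$ (inner) are standard Gaussians. Let $g_1,\dots,g_N$ be
independent copies of $g$. The one-body exponent $\Hone=\sum_ig_i\sigma_i$ has
$M(m)=\psi m$, $C_1(q)=b_1q$ and $C_2(q)=C_3(q)=b_2q$.

\begin{definition}\label{def:interp}
An \emph{interpolation} is a path from $H_0=\Hone+S$ to $H_{\pi/2}=\Hnet$. Here $S$
is a sum of $K$ terms as in Definition~\ref{def:path}(i), which involve neither the
spins nor the variables that make up the $g_i$.
\end{definition}

The simplest example has $S=0$: multiply the mean and the centered part of $\Hone$
by $\cos^2t$ and $\cos t$, those of $\Hnet$ by $\sin^2t$ and $\sin t$, and add. The
term $S$ is allowed so as to include the interpolation of \cite{AAAB}.

\begin{theorem}\label{thm:main}
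Let $P\ge4$ be even and $K/N^{P-1}\to\gamma\in(0,\infty)$. If some interpolation
obeys the 1-RSB ansatz, then $\A_N$ converges, and
\begin{align}
\lim_{N\to\infty}\A_N={}&\ln2+\frac1\theta\E_1\ln\E_2\cosh^\theta g
-\frac{\beta'}{2}(P-1)\bar m^P+\frac{\beta'^2\gamma}{4}\notag\\
&-\frac{\beta'\gamma}{4}\bar p_2\bar q_2^{\,P/2-1}\big(P-(P-1)\bar q_2\big)
-\theta(P-1)\frac{\beta'\gamma}{4}
\big(\bar p_2\bar q_2^{\,P/2}-\bar p_1\bar q_1^{\,P/2}\big).\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:cons}(b) to the path $\Hone+S\sin t$, and then
Proposition~\ref{prop:cons}(a) to the interpolation. This gives
\[
\A_N=\A(\Hone)+\D(\Hnet)-\D(\Hone)+o(1).
\]
The sites of $\Hone$ are independent, so
$\A(\Hone)=\ln2+\theta^{-1}\E_1\ln\E_2\cosh^\theta g$. With
$Q=\theta\bar q_1^P+(1-\theta)\bar q_2^P$, equations \eqref{eq:moments} and
\eqref{eq:g} give
\[
\D(\Hnet)=\frac{\beta'}{2}\bar m^P+\frac{\beta'^2\gamma_N}{4}(1-Q),\qquad
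\D(\Hone)=\frac{\beta'P}{2}\bar m^P+\frac{\beta'^2\gamma P}{4}\big(\bar q_2^{P-1}-Q\big).
\]
The difference tends to
$-\frac{\beta'}2(P-1)\bar m^P+\frac{\beta'^2\gamma}{4}\big(1-P\bar q_2^{P-1}+(P-1)Q\big)$.
Since $\bar p_a=\beta'\bar q_a^{\,k}$, this is \eqref{eq:main}.
\end{proof}

Setting $\bar q_1=\bar q_2=\bar q$ and $\bar p=\beta'\bar q^{\,P/2}$ gives the
replica symmetric formula.

\begin{corollary}
If some interpolation obeys the RS ansatz, then, with $z$ a standard Gaussian,
\begin{align*}
\lim_{N\to\infty}\A_N={}&\ln2+\E\ln\cosh\Big(\frac{\beta'P}{2}\bar m^{P-1}
+z\sqrt{\tfrac12\beta'\gamma P\,\bar p\,\bar q^{\,P/2-1}}\Big)
-\frac{\beta'}{2}(P-1)\bar m^P\\
&-\frac{\beta'\gamma P}{4}\bar p\,\bar q^{\,P/2-1}(1-\bar q)
+\frac{\beta'^2\gamma}{4}(1-\bar q^P).
\end{align*}
\end{corollary}

\begin{remark}\label{rem:hyp}
These are the formulas of \cite[Theorems 1--4]{AAAB}. There, too, the ansatz is
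imposed on the interpolating measures: it is \eqref{eq:ansatz} along one particular
interpolation, together with the concentration of a hidden overlap at $\bar p_a$.
See the remark that precedes Theorem~2 in \cite{AAAB}, and compare
\cite[Assumption 2]{AAnB}. Appendix~\ref{app} shows that this interpolation
satisfies Definition~\ref{def:interp}, and that the extra assumption forces
$\bar p_a=\beta'\bar q_a^{\,k}$. So the hypothesis of \cite{AAAB} implies ours. We
also do not need to assume that $\lim\A_N$ exists.
\end{remark}

\begin{remark}
If \eqref{eq:ansatz} holds at $t=0$ as well, it gives the self-consistency equations
directly, because the sites are then independent. With
$[f]=\E_2(f\cosh^\theta g)/\E_2\cosh^\theta g$, they read
\[
\bar m=\E_1[\tanh g],\qquad \bar q_1=\E_1\big([\tanh g]^2\big),\qquad
\bar q_2=\E_1[\tanh^2g].
\]
\end{remark}

\section{The glassiness of the network}\label{sec:glass}

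Let $\A_N^{SK}(\lambda)$ be the pressure of the Ising $P$-spin glass with exponent
\[
\frac{\beta'N}{2}m^P+\lambda\,G(\sigma),\qquad
G(\sigma)=\frac{1}{\sqrt{2N^{P-1}}}\sum_{i_1,\dots,i_P}G_{i_1\dots i_P}
\sigma_{i_1}\cdots\sigma_{i_P},
\]
where the couplings are independent standard Gaussians. The field $G$ has covariance
$Nq^P/2$. The identification below is made in \cite[Section 5]{AAAB} under the RS or
1-RSB ansatz. It needs neither.

\begin{theorem}\label{thm:sk}
If $\gamma_N\to\gamma\in(0,\infty)$, then at every temperature
\[
\A_N=\A_N^{SK}(\beta'\sqrt{\gamma_N})+O(N^{1-P/2})=\A_N^{SK}(\beta'\sqrt{\gamma})+o(1).
\]
\end{theorem}

\begin{proof}
With all variables outer, consider the path
\[
H_t=\frac{\beta'N}{2}m^P+\sin t\;\frac{\beta'\eps}{2}\sum_\mu(X_\mu^2-1)
+\cos t\;\beta'\sqrt{\gamma_N}\,G .
\]
By \eqref{eq:moments}, its mean and covariance do not depend on $t$, so
Proposition~\ref{prop:cons}(b) gives the first equality. The second follows from the
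usual bound on the maximum of $2^N$ Gaussians:
$|\partial_\lambda\A_N^{SK}|\le N^{-1}\E\max_\sigma G\le\sqrt{\ln2}$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:sk} also hold when the tensors $\xi^\mu$ have
independent symmetric $\pm1$ entries. The $X_\mu(\sigma)$ are then sub-Gaussian, so
the Hebbian terms are still small. In \eqref{eq:moments}, $q^P$ becomes
$q^P-N^{-k}$, and the constant drops out of $\D$ because $w_1+w_2+w_3=0$.
\end{remark}

\section{Analysis of the maximal storage}\label{sec:storage}

In \cite{AAAB} the load $K\propto N^{P-1}$ is maximal in the following sense: a
higher power of $N$ makes the pressure infinite, and a lower one leaves a
ferromagnet. This part of the theorem also holds with no ansatz. Let $\A_N^0$ be the
pressure of the ferromagnet with exponent $\beta'Nm^P/2$.

\begin{theorem}\label{thm:storage}
If $\gamma_N\to0$, then $\A_N-\A_N^0\to0$. If $\gamma_N$ is bounded, so is $\A_N$. If
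$\gamma_N\to\infty$, then $\A_N\to\infty$.
\end{theorem}

\begin{proof}
The Hebbian terms are independent and centered, and $\ln Z$ is convex in the
exponent. By Jensen's inequality, $\A_N$ is nondecreasing in $K$. Together with
$\E\ln Z\le\ln\E Z$, this gives
\[
0\le\A_N-\A_N^0\le\frac KN\ln\E e^{\beta'\eps(X_1^2-1)/2}=O(\gamma_N).
\]
The first two claims follow, since $\ln2\le\A_N^0\le\ln2+\beta'/2$.

If $\gamma_N\to\infty$, monotonicity and Theorem~\ref{thm:sk} give, for every
$\gamma>0$,
\[
\liminf\A_N\ge\liminf\A_N^{SK}(\beta'\sqrt\gamma)
\ge\beta'\sqrt\gamma\,\liminf N^{-1}\E\max_\sigma G .
\]
It remains to see that the last limit is positive. Let $n=\lfloor N/2\rfloor$. Take
$\sigma_i^*=1$ for $i>n$, and for $i\le n$ let $\sigma^*_i$ be the sign of
$\sum_{i_2,\dots,i_P>n}G_{ii_2\dots i_P}$. All other couplings are independent of
$\sigma^*$, so $\E G(\sigma^*)=\pi^{-1/2}\,n\,(1-n/N)^{(P-1)/2}$, which is of order $N$.
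\end{proof}

\section{Conclusions and outlooks}

Theorems~\ref{thm:main} and~\ref{thm:storage} together contain the main theorem of
\cite{AAAB}. The Hebbian rule entered the proof only through \eqref{eq:moments} and
through the fact that each pattern contributes an independent term of size
$N^{1-P/2}$. For $P=2$ this size does not vanish, which explains why the pairwise
model has a different glassy structure.

As in \cite{AAAB}, the ansatz is a hypothesis of Theorem~\ref{thm:main}, and we do
not determine for which $(\beta,\gamma)$ it holds. By Theorem~\ref{thm:sk}, formula
\eqref{eq:main} is exact for the network precisely when it is exact for the $P$-spin
glass. It would be interesting to extend Lemma~\ref{lem:cavity} to the model with
vector patterns of \cite{BN}, in which the contribution of one pattern has heavier
tails.

\appendix
\section{Proof of Remark \ref{rem:hyp}}\label{app}

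This appendix only translates the hypothesis of \cite{AAAB} into our notation. Let
$\bar p_1,\bar p_2$ be, for the moment, any numbers for which $0\le b_1\le b_2$ in
\eqref{eq:g}.

The characteristic line of the transport equation in \cite[Section 2]{AAAB} and the
interpolation in \cite[Section 3]{AAAB} describe the same family of
measures.\footnote{We use the variances of the one-body fields that appear in
\cite[Theorems 2 and 4]{AAAB}.} Write the time of \cite{AAAB} as $\sin^2t$. Up to a
deterministic constant, which affects no average, the Boltzmann weight of
$(\sigma,\tau)\in\{-1,1\}^N\times\mathbb R^K$ is the exponential of
\[
NM_t(m)+\cos t\sum_i(g_i-\psi)\sigma_i
+\sum_\mu\Big(\sqrt{\beta'\eps}\;Y_{\mu,t}\,\tau_\mu-\frac{d_t}{2}\tau_\mu^2\Big),
\]
where
\begin{gather*}
M_t(m)=\frac{\beta'}{2}m^P\sin^2t+\psi m\cos^2t,\qquad
d_t=1-\beta'\eps(1-\bar q_2^{\,k})\cos^2t,\\
Y_{\mu,t}=X_\mu\sin t+\Big(\sqrt{\bar q_1^{\,k}}\;y_{1,\mu}
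+\sqrt{\bar q_2^{\,k}-\bar q_1^{\,k}}\;y_{2,\mu}\Big)\cos t ,
\end{gather*}
and $y_{1,\mu}$ (outer), $y_{2,\mu}$ (inner) are further independent standard
Gaussians. For $a=1,2$, the Gaussian field $Y_{\mu,t}$ has a priori covariance
$c_{a,t}(q)=q^k\sin^2t+\bar q_a^{\,k}\cos^2t$.

\paragraph{It is an interpolation.}
Integrating out $\tau$ and dropping another deterministic constant leaves
\[
H_t=NM_t(m)+\cos t\sum_i(g_i-\psi)\sigma_i
+\frac{\beta'\eps}{2d_t}\sum_\mu\big(Y_{\mu,t}^2-c_{2,t}(1)\big).
\]
The $\mu$-th Hebbian term and its derivative are bounded by a constant times
$\eps(1+X_\mu^2+y_{1,\mu}^2+y_{2,\mu}^2)$. With Remark~\ref{rem:split}, this gives
property (i). Property (ii) holds with
\[
C_{a,t}(q)=b_aq\cos^2t+\frac{\beta'^2\gamma_N}{2d_t^2}\,c_{a,t}(q)^2\quad(a=1,2),
\qquad C_{3,t}=C_{2,t}.
\]
Finally $H_{\pi/2}=\Hnet$, and $H_0$ has the form $\Hone+S$ because $Y_{\mu,0}$ does
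not involve the spins.

\paragraph{The value of $\bar p_a$.}
The rescaled hidden overlap of \cite{AAAB} is
$p=(K\eps)^{-1}\sum_\mu\tau_\mu\tau_\mu'$. Given the two states, $\tau_\mu$ and
$\tau'_\mu$ are independent, with means $\sqrt{\beta'\eps}\,Y_{\mu,t}(x)/d_t$ and
$\sqrt{\beta'\eps}\,Y_{\mu,t}(x')/d_t$. By Lemma~\ref{lem:cavity}, for $a=1,2$,
\[
\av{p}_a=\frac{\beta'}{d_t^2}\av{Y_{1,t}(x)Y_{1,t}(x')}_a
=\beta'\av{c_{a,t}(q)}_a+O(\eps).
\]
Under \eqref{eq:ansatz} this tends to $\beta'c_{a,t}(\bar q_a)=\beta'\bar q_a^{\,k}$.
Hence the assumption $\av{(p-\bar p_a)^2}_a\to0$ of \cite{AAAB} forces
$\bar p_a=\beta'\bar q_a^{\,k}$. \qed

\begin{thebibliography}{99}

\bibitem{AAAB} L. Albanese, F. Alemanno, A. Alessandrelli, A. Barra,
\emph{Replica symmetry breaking in dense neural networks}, arXiv:2111.12997 (2021).

\bibitem{AAnB} L. Albanese, A. Alessandrelli, A. Annibale, A. Barra,
\emph{Unsupervised and supervised learning by dense associative memory under replica
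symmetry breaking}, arXiv:2312.09638 (2023).

\bibitem{AAC} L. Albanese, A. Alessandrelli, F. Carella,
\emph{Dense associative memory with biased patterns: a replica symmetric analysis},
arXiv:2604.02789 (2026).

\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat,
\emph{Free energy of the Hopfield model}, arXiv:2611.03306 (2026).

\bibitem{AGS} D.J. Amit, H. Gutfreund, H. Sompolinsky,
\emph{Storing infinite numbers of patterns in a spin-glass model of neural networks},
Phys. Rev. Lett. \textbf{55}, 1530 (1985).

\bibitem{BV} P. Baldi, S.S. Venkatesh,
\emph{Number of stable points for spin-glasses and neural networks of higher orders},
Phys. Rev. Lett. \textbf{58}, 913 (1987).

\bibitem{BN} A. Bovier, B. Niederhauser,
\emph{The spin-glass phase-transition in the Hopfield model with $p$-spin
interactions}, Adv. Theor. Math. Phys. \textbf{5}, 1001 (2001).

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione,
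\emph{The solution of the Hopfield model with Gaussian patterns},
arXiv:2610.32618 (2026).

\bibitem{CH} P. Carmona, Y. Hu,
\emph{Universality in Sherrington--Kirkpatrick's spin glass model},
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42}, 215 (2006).

\bibitem{Chatterjee} S. Chatterjee,
\emph{A generalization of the Lindeberg principle},
Ann. Probab. \textbf{34}, 2061 (2006).

\bibitem{Gardner} E. Gardner, \emph{Multiconnected neural network models},
J. Phys. A \textbf{20}, 3453 (1987).

\bibitem{Guerra} F. Guerra,
\emph{Broken replica symmetry bounds in the mean field spin glass model},
Comm. Math. Phys. \textbf{233}, 1 (2003).

\bibitem{KH} D. Krotov, J.J. Hopfield,
\emph{Dense associative memory for pattern recognition},
Adv. Neural Inf. Process. Syst. \textbf{29}, 1172 (2016).

\bibitem{MPV} M. M\'ezard, G. Parisi, M.A. Virasoro,
\emph{Spin Glass Theory and Beyond}, World Scientific (1987).

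\bibitem{OT} T. Ota, M. Taki,
\emph{Phases in a class of associative memories via hidden neurons},
arXiv:2609.10976 (2026).

\bibitem{Zhao} J.Y. Zhao,
\emph{The Hopfield model with superlinearly many patterns}, arXiv:1108.4771 (2011).

\end{thebibliography}
\end{document}
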